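# A Counting Proof of Deletion Stability for Rainbow Subgraph Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharya, Chakraborty and Lunde proved that, in an exchangeable hyperedge model with polynomially decaying node probabilities, deleting nodes of low degree does not change the limiting distribution of a rainbow subgraph frequency. We give a short proof of this theorem. A deterministic count bounds the number of deleted copies in terms of two elementary statistics of the sample, and Markov's inequality controls both. No concentration inequality or classification of vertex tuples is needed. The argument works under weaker assumptions and permits a larger degree cutoff, whose exponent we show to be optimal.

## 1 Introduction

Many networks are recorded one interaction at a time, as when a coauthorship network is assembled from a list of articles. Edge exchangeable models (Crane and Dempsey (2018), Janson (2018)) describe such data by treating each interaction as a random finite set of nodes. Nodes that take part in few interactions are easily overlooked, so it matters whether inference survives their removal.

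Bhattacharya, Chakraborty and Lunde (2025), henceforth BCL, developed inference for subgraph frequencies in this setting. Their main result on missing nodes, Theorem 3.3, concerns rainbow subgraphs, whose edges come from distinct interactions. It says that all nodes of degree below a polynomial cutoff may be deleted without affecting the central limit theorem.

Their proof sorts vertex tuples into three classes according to appearance probabilities. Two classes are treated with Chernoff bounds. The third is subdivided by the number of frequent vertices in the tuple, and the resulting estimates give a cutoff exponent that is a maximum of several terms. We know of no other proof.

### 1.1 Our Contributions

We replace this analysis by one inequality that holds for every hypergraph. A deleted copy passes through a node lying in fewer than $d$ hyperedges, so each of its edges at that node has fewer than $d$ possible colors. The remaining edges already locate all the other vertices, and they can be counted crudely.

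The complete proof of the BCL theorem is Section A. Its only outside input beyond elementary inequalities is Hoeffding's central limit theorem, applied to the unfiltered statistic. The same proof gives an exponent that depends only on the decay rate and the minimum degree of the subgraph. Section B, which is not needed for the main proof, treats subgraphs with leaves and two-colored triangles, and shows that the exponent cannot be improved.

The ingredients have classical sources. Bounding the configurations at low-degree vertices by a sum of powers of degrees is standard in cycle and triangle counting (Alon, Yuster and Zwick (1997), Kolountzakis et al. (2012)). Counting copies of a graph through edges that cover its vertices goes back at least to Alon (1981). Truncated sums of power-law probabilities are routine in occupancy theory (Karlin (1967), Gnedin, Hansen and Pitman (2007)). The model, the statistics and the stability theorem are due to BCL. Our contribution is the use of these counting ideas in their problem.

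## 2 Problem Setup and Notation

Limits are taken as $m\to\infty$. We write $a_m\ll b_m$, or $b_m\gg a_m$, when $a_m/b_m\to0$. Implied constants may depend on the subgraph and the model, but not on $m$ or $d$.

### 2.1 Exchangeable Hyperedge Models

Let $h,h_1,\dots,h_m$ be i.i.d. random finite subsets of a countable node set $\mathcal V$, with law $P$. Put $p_j=\mathbb P(j\in h)$, and let $p_{(1)}\ge p_{(2)}\ge\cdots$ be these probabilities in decreasing order. The degree of node $j$ is
$$D_j=|\{i\in[m]: j\in h_i\}|.$$
Given a cutoff $d=d_m>0$, call $j$ *light* if $D_j<d$. The proof uses two statistics:
$$L=\sum_{j:\,D_j<d}D_j,\qquad Q=\sum_{i=1}^m|h_i|^2 .$$

### 2.2 Subgraph Frequencies

Fix a simple graph $H$ with $v$ vertices, $e$ edges and minimum degree $\delta\ge1$. An *embedding* of $H$ is a pair of injections $\phi:V(H)\to\mathcal V$ and $c:E(H)\to[m]$ such that
$$\{\phi(x),\phi(y)\}\subseteq h_{c(xy)}\qquad\text{for every edge } xy \text{ of } H.$$
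We call $c(xy)$ the color of $xy$. The image of an embedding, namely the set of colored edges $(\{\phi(x),\phi(y)\},c(xy))$, is a *rainbow copy* of $H$.

Let $M$ be the number of rainbow copies, and let $M_d$ be the number containing no light node. The rainbow frequency, its degree-filtered version and the target parameter are
$$T=\frac{M}{\binom me},\qquad T_d=\frac{M_d}{\binom me},\qquad \theta=\mathbb E\,T .$$
These are the quantities $T(H_{\mathfrak R})$, $T_d(H_{\mathfrak R})$ and $\theta(H_{\mathfrak R})$ of BCL. We write $\sigma^2$ for the asymptotic variance of $\sqrt m\,(T-\theta)$, which may be zero.

## 3 Inference under Degree Filtering

### 3.1 Deletion Stability

For $\alpha>1$, define
$$\beta_*=\frac{1}{2(\delta-1/\alpha)} .$$

**Theorem 1** (Effect of Degree Filtering on Rainbow Frequencies). *Let $\delta\ge2$. Suppose that $p_{(j)}=O(j^{-\alpha})$ for some $\alpha>1$, and that $\mathbb E|h|^2<\infty$. Then, for every sequence of cutoffs,*
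$$T-T_d=O_P\big((d/m)^{\delta-1/\alpha}\big). \tag{1}$$
*In particular, if $d\ll m^{1-\beta_*}$, then*
$$\sqrt m\,(T-T_d)\xrightarrow{P}0 . \tag{2}$$
*If in addition $\mathbb E|h|^4<\infty$, then*
$$\sqrt m\,(T_d-\theta)\xrightarrow{\mathcal L}N(0,\sigma^2). \tag{3}$$

To state the BCL theorem, let $N_k$ be the largest number of edges of $H$ that meet a set of $k$ vertices.

**Corollary 2** (Theorem 3.3 of BCL). *Suppose that $p_{(j)}\ll j^{-\alpha}$ for some $\alpha>2$, and that $\mathbb E|h|^{2e}<\infty$. Let*
$$\beta=\max\left\{\frac2\delta\Big(\frac12+\frac1\alpha\Big),\ \frac1{N_1-1}\Big(\frac12+\frac{v-1}\alpha\Big),\ \frac1e\Big(\frac12+\frac v\alpha\Big),\ \max_{2\le k\le v-2}\frac1{N_k}\Big(\frac12+\frac{v-k}\alpha\Big)\right\}.$$
*If $d\ll m^{1-\beta}$, then (2) and (3) hold.*

We make three comments. First, the formula for $\beta$ presupposes $\delta\ge1$ and $N_1\ge2$, and we use only its first term. Second, our proof of (1) and (2) does not use independence: it is enough that each $h_i$ has law $P$. Third, when $\delta=1$ we have $\beta>1$, so the hypothesis of Corollary 2 eventually allows no deletion at all. The next subsection gives a nontrivial result for that case.

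### 3.2 Leaves, Two-Colored Triangles and Sharpness

A *Type 2 triangle* consists of distinct nodes $x,y,z$ and distinct colors $i,i'$, where $xy$ has color $i$ and both $xz$ and $yz$ have color $i'$. Thus $\{x,y\}\subseteq h_i$ and $\{x,y,z\}\subseteq h_{i'}$. Its counts $M$ and $M_d$ are normalized by $\binom m2$.

**Proposition 3** (Leaves and Type 2 Triangles). *Theorem 1 remains true, with $\delta=1$ in (1) and in $\beta_*$, in each of the following cases:*

*(a) $H$ has minimum degree one, and no component of $H$ is a single edge;*

*(b) the subgraph being counted is the Type 2 triangle.*

The table lists exponents $\gamma$ for which $d\ll m^\gamma$ is sufficient. For $\alpha>2$, each entry in the last column is larger than the corresponding entry of BCL.

| Subgraph | BCL | This paper |
|---|---|---|
| Rainbow triangle | $\frac12-\frac1\alpha$ (Theorem 3.5(iii)) | $\frac{3\alpha-2}{4\alpha-2}$ |
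| Type 2 triangle | $\min\{\frac13-\frac1\alpha,\frac12-\frac2\alpha\}$ (Theorem 3.5(ii)) | $\frac{\alpha-2}{2\alpha-2}$ |
| Rainbow two-star | $\frac12-\frac2\alpha$ (Proposition 3.4) | $\frac{\alpha-2}{2\alpha-2}$ |

For rainbow subgraphs, the rate in (1) is attained.

**Proposition 4** (Sharpness). *For every $H$ and every $\alpha>1$, there are a constant $\kappa>0$ and a law $P$, with $|h|=v$ and $p_{(j)}=\Theta(j^{-\alpha})$, such that*
$$\mathbb P\big(T-T_d\ge\kappa\,(d/m)^{\delta-1/\alpha}\big)\to1\qquad\text{whenever } 1\ll d\ll m .$$
*Hence, if $\beta_*<1$ and $m^{1-\beta_*}\ll d\ll m$, then $\sqrt m\,(T-T_d)\to\infty$ in probability.*

**Remark 5.** Proposition 3.4 of BCL also asserts a converse for two-stars. It says that, for $\alpha\in(4,8)$ and $d\gg m^{1/2-2/\alpha}$, some law with $p_j\propto j^{-\alpha}$ has $\sqrt m\,\mathbb E(T-T_d)\to\infty$. This cannot hold throughout the stated range. We show in Section B that, for every such law,
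$$\mathbb E(T-T_d)=O\big(m^{-1}+(d/m)^{1-1/\alpha}\big). \tag{4}$$
For example, $\alpha=6$ and $d=m^{1/4}$ give $\sqrt m\,\mathbb E(T-T_d)=O(m^{-1/8})$.

## 4 Discussion

Rainbow frequencies are stable because each edge at a light node has fewer than $d$ available colors in place of $m$. Working with observed degrees makes this a deterministic statement, so there is no need to decide which nodes are likely to be light. The decay assumption enters only through $\sum_j\min(p_j,d/m)$, and other tail conditions can be substituted at that step. We have not addressed the results of BCL on single-color triangles, binarized statistics or subsampling.

## Supplement

## A Proofs for Section 3.1

**Lemma 6** (Counting Deleted Copies). *If $\delta\ge2$, then for any finite sets $h_1,\dots,h_m$ and any $d>0$,*
$$0\le M-M_d\le v\,d^{\delta-1}L\,Q^{e-\delta}.$$

*Proof.* Every deleted copy is the image of an embedding $(\phi,c)$ in which $\phi(a)$ is light for some vertex $a$. Fix one of the $v$ choices of $a$, and mark $\delta$ of the edges at $a$. Record the following data.

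1. The node $j=\phi(a)$ and the colors of the marked edges. Each of these colors indexes a hyperedge containing $j$. The number of possibilities is therefore at most $\sum_{j:\,D_j<d}D_j^{\delta}\le d^{\delta-1}L$.
2. For each of the $e-\delta$ unmarked edges $xy$, the triple $(c(xy),\phi(x),\phi(y))$. This consists of a color and two nodes of the corresponding hyperedge, so it has at most $Q$ possible values.

A vertex $b\ne a$ has at least two edges, and at most one of them meets $a$. So $b$ lies on an unmarked edge, and the record determines $(\phi,c)$. $\square$

*Proof of Theorem 1.* Put $t=d/m$, and choose $A$ with $p_{(j)}\le Aj^{-\alpha}$ for all $j$. Since $L\le\sum_j\min(D_j,d)$ and $\mathbb ED_j=mp_j$,
$$\mathbb EL\le\sum_j\min(mp_j,d)\le m\int_0^\infty\min(Ax^{-\alpha},t)\,dx=\frac{\alpha A^{1/\alpha}}{\alpha-1}\,m\,t^{1-1/\alpha}. \tag{5}$$
Also $\mathbb EQ=m\,\mathbb E|h|^2$. Markov's inequality gives $L=O_P(mt^{1-1/\alpha})$ and $Q=O_P(m)$. By Lemma 6,
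$$T-T_d=O_P\big(m^{-e}\cdot d^{\delta-1}\cdot mt^{1-1/\alpha}\cdot m^{e-\delta}\big)=O_P\big(t^{\delta-1/\alpha}\big).$$
This is (1). If $t\ll m^{-\beta_*}$, then $t^{\delta-1/\alpha}\ll m^{-1/2}$, which gives (2).

For (3) we use the theorem of Hoeffding (1948); see also van der Vaart (1998, Chapter 12). It states that if $U_m$ is the U-statistic of $m$ i.i.d. observations with a fixed symmetric, square-integrable kernel, then $m\operatorname{Var}(U_m)$ has a finite limit $\sigma^2$ and $\sqrt m\,(U_m-\mathbb EU_m)\xrightarrow{\mathcal L}N(0,\sigma^2)$.

Here $T$ is a U-statistic of order $e$. Its kernel is the number of rainbow copies with color set $[e]$. Choosing the color and the endpoints of each edge bounds this kernel by $e!\prod_{i=1}^e|h_i|^2$. Hence, for any $\delta\ge1$,
$$\mathbb E|h|^4<\infty\quad\Longrightarrow\quad\sqrt m\,(T-\theta)\xrightarrow{\mathcal L}N(0,\sigma^2). \tag{6}$$
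Now (3) follows from (2), (6) and Slutsky's lemma. $\square$

*Proof of Corollary 2.* Since $e\ge N_1\ge2$, we have $\mathbb E|h|^4<\infty$. The first term in the definition of $\beta$ shows that $\beta>1/\delta$.

If $\delta\ge2$, then $2(\delta-1/\alpha)>\delta$. So $\beta_*<1/\delta<\beta$, and Theorem 1 applies.

If $\delta=1$, then $\beta>1$ and $d\to0$. Every node in a copy has degree at least one, so $T_d=T$ for large $m$. Then (2) is immediate and (3) is (6). $\square$

## B Proofs for Section 3.2

*Proof of Proposition 3.* For (a), it suffices to show that
$$M-M_d\le v\,L\,Q^{e-1}, \tag{7}$$
since the proof of Theorem 1 then applies with $\delta=1$. As in Lemma 6, fix a vertex $a$ and count the embeddings in which $\phi(a)$ is light.

Suppose that $a$ has a neighbor $b$ of degree at least two. Mark only $ab$. Every vertex other than $a$ lies on an unmarked edge, so the count in Lemma 6 gives the bound $LQ^{e-1}$.

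Otherwise all neighbors of $a$ are leaves. No component is a single edge, so $a$ has two such neighbors $b,b'$. By the Cauchy–Schwarz inequality, the number of choices for $j=\phi(a)$, $(c(ab),\phi(b))$ and $(c(ab'),\phi(b'))$ is at most
$$\sum_{j:\,D_j<d}\Big(\sum_{i:\,j\in h_i}|h_i|\Big)^2\le\sum_{j:\,D_j<d}D_j\,Q=LQ .$$
The other $e-2$ edges cover all remaining vertices and contribute a factor of at most $Q^{e-2}$. Summing over $a$ proves (7).

For (b), use the labels $x,y,z,i,i'$ from Section 3.2. If $x$ is light, there are at most $L$ choices of $(x,i)$ and at most $Q$ choices of $(i',y,z)$. The case of $y$ is symmetric. If $z$ is light, there are at most $L$ choices of $(z,i')$ and at most $Q$ choices of $(i,x,y)$. Thus $M-M_d\le3LQ$.

The kernel of $T$ is at most $|h_1|^2|h_2|+|h_1||h_2|^2$, which is square-integrable when $\mathbb E|h|^4<\infty$. The proof of Theorem 1 now applies with normalization $\binom m2$. $\square$

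*Proof of Proposition 4.* Let $h=\{1,\dots,v-1\}\cup\{J\}$, where $\mathbb P(J=j)\propto j^{-\alpha}$ for $j\ge v$. Since $d\ll m$, the set
$$B=\{j\ge v:\ d/4\le mp_j\le d/2\}$$
has $\Theta((m/d)^{1/\alpha})$ elements.

Call $j\in B$ *good* if $d/8\le D_j<d$. Since $\operatorname{Var}(D_j)\le d/2$, Chebyshev's inequality shows that $j$ fails to be good with probability at most $32/d$. By Markov's inequality, at least half of $B$ is good with probability at least $1-64/d$, which tends to one.

Send a fixed vertex $a$ of degree $\delta$ to a good node $j$, and send the other vertices bijectively to $\{1,\dots,v-1\}$. The edges at $a$ may take any distinct colors whose hyperedges contain $j$. The other edges may take any distinct unused colors. For large $m$, this gives at least $(d/8-\delta)^\delta(m-e)^{e-\delta}$ embeddings for each good $j$, and all their images are deleted.

A copy is the image of at most $v!$ embeddings. So, with probability tending to one,
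$$M-M_d\ge\frac{|B|}{2\,v!}\,(d/8-\delta)^\delta(m-e)^{e-\delta}.$$
Dividing by $\binom me$ gives the first claim. The second follows from the definition of $\beta_*$. $\square$

*Proof of (4).* Label the nodes $1,2,\dots$ in decreasing order of $p_j$. Then $|h|^3\le\sum_{j\in h}j^3$, so $\mathbb E|h|^3\le\sum_jj^3p_{(j)}<\infty$ when $\alpha>4$.

Let $D_j'$ be the degree of $j$ among $h_2,\dots,h_m$. Then $L\le|h_1|+\sum_j\min(D_j',d)$, and the last sum is independent of $h_1$. By symmetry,
$$\mathbb E(LQ)=m\,\mathbb E(|h_1|^2L)\le m\,\mathbb E|h|^3+m\,\mathbb E|h|^2\sum_j\min(mp_j,d).$$
For the two-star, (7) reads $M-M_d\le3LQ$. Bounding the sum as in (5) and dividing by $\binom m2$ proves (4). $\square$

## References

Alon, N. (1981). On the number of subgraphs of prescribed type of graphs with a given number of edges. *Israel Journal of Mathematics* 38, 116–130.

Alon, N., Yuster, R. and Zwick, U. (1997). Finding and counting given length cycles. *Algorithmica* 17, 209–223.

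Bhattacharya, A., Chakraborty, N. and Lunde, R. (2025). Statistical inference for subgraph frequencies of exchangeable hyperedge models. arXiv:2508.13258.

Crane, H. and Dempsey, W. (2018). Edge exchangeable models for interaction networks. *Journal of the American Statistical Association* 113, 1311–1326.

Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys* 4, 146–171.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Janson, S. (2018). On edge exchangeable random graphs. *Journal of Statistical Physics* 173, 448–484.

Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics* 17, 373–401.

Kolountzakis, M. N., Miller, G. L., Peng, R. and Tsourakakis, C. E. (2012). Efficient triangle counting in large graphs via degree-based vertex partitioning. *Internet Mathematics* 8, 161–185.

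van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
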